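# Optimal Column-based Approximation of Eigenvalue Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Column-based matrix approximation was developed for matrices whose columns are the spectra of a symmetric $n\times n$ matrix $\mathbf H(s)$ along a reaction path. The number of columns that such a matrix requires is determined here, assuming only that $\mathbf H$ has $k\ge2$ bounded derivatives. For $d$ columns chosen in advance, the optimal entrywise error is $d^{-1-(k-1)/n}$, up to a factor $\log n$. For adaptively chosen columns, it is $\min\{1/d,\,n^{2k-2}/d^k\}$, up to powers of $\log n$. Nothing is assumed about eigenvalue gaps or the number of crossings. The adaptive algorithm uses a linear functional of a log-determinant that counts fast eigenvalue crossings, including avoided ones. Matching lower bounds are constructed from real-rooted bivariate polynomials.**

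## I. Introduction

Reaction rate calculations use the eigenvalues of a Hessian at many points of a reaction path, and each spectrum is expensive [2]. Chae, Bac, Saleem, Mallikarjun Sharada and Mitra [1] arrange these spectra as the columns of a matrix $\mathbf M$ and approximate it from $d$ sampled columns. Their algorithm, fSCMA, and its predecessor, QPMA [3], adopt the model $\mathbf M=\mathbf{QS}+\mathbf E$. Here $\mathbf S$ is a known matrix with $l$ rows, typically polynomial, and the guarantees are expressed through the unknown residual $\mathbf E$.

In this application, it is the Hessian that varies smoothly. Its sorted eigenvalues have corners where they cross and sharp bends where they nearly cross. This suggests a question that the model leaves open: *if the columns are the spectra of a smooth symmetric matrix, how many of them are needed, and how should they be chosen?*

The closest earlier work is by Gutleb, Barrett, Westermayr and Ortner [5], who build on [4]. They note that direct approximation of sorted eigenvalues converges at first order, and they interpolate the characteristic polynomial instead. In their analysis, a coefficient error $\eta$ moves an $n$-fold root by $\eta^{1/n}$, which for $k$ derivatives yields an error $O(d^{-k/n})$. Adaptive sampling of eigenvalue curves is proposed and tested in [6], and [7] proves rates for photonic band functions that depend on the crossing set. Adaptivity is also known to help for scalar functions with finitely many singular points [8] and for convex functions [9]. We know of no published minimax rates for eigenvalue paths. Table I summarizes the comparison.

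**TABLE I.** Worst-case entrywise error from $d$ columns, omitting constants and powers of $\log n$

| Method | Columns | Error |
|---|---|---|
| Rows in the span of $\mathbf S$ [1], [3] | any | at least $l^{-3/2}$; at least $1/l$ for polynomial $\mathbf S$ |
| Interpolating sorted eigenvalues | fixed | $1/d$ |
| Interpolating invariants [4], [5] | fixed | $O(d^{-k/n})$ for fixed $n$ |
| Theorem 1 (optimal) | fixed | $d^{-1-(k-1)/n}$ |
| Theorem 2 (optimal) | adaptive | $\min\{1/d,\ n^{2k-2}/d^k\}$ |

This paper makes three contributions.

- The optimal error for fixed columns is found. For every $n\ge2$, its exponent exceeds both $1$ and $k/n$.
- An adaptive algorithm is given that attains error $\epsilon$ from about $n^{2-2/k}\epsilon^{-1/k}$ columns, restoring the full order of convergence $k$.
- This count is shown to be optimal jointly in $n$ and $\epsilon$, up to powers of $\log n$, whenever it is below $1/\epsilon$.

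## II. Problem formulation

### A. Signal model

Fix an integer $k\ge2$. Let $\mathcal H$ be the set of $C^k$ paths $\mathbf H$ of real symmetric $n\times n$ matrices on $[0,1]$ with $\|\mathbf H^{(j)}(s)\|_2\le1$ for $0\le j\le k$. Write $\lambda(\mathbf X)\in\mathbb R^n$ for the eigenvalues of $\mathbf X$ in decreasing order. The matrix of interest is
$$\mathbf M=[\lambda(\mathbf H(s_1)),\dots,\lambda(\mathbf H(s_m))].$$

A method requests the column $\lambda(\mathbf H(s))$ at no more than $d$ points $s\in[0,1]$ and returns a function $\hat\lambda$. Its error is $\sup_s\|\lambda(\mathbf H(s))-\hat\lambda(s)\|_\infty$, which bounds every entry of $\mathbf M-\hat{\mathbf M}$ on every grid.

Let $\mathcal E_{\rm fix}(n,d)$ be the best worst-case error over $\mathcal H$ among deterministic methods whose points are chosen in advance. Let $\mathcal E_{\rm ad}(n,d)$ be the same quantity when each point may depend on earlier columns. A path in $\mathcal H$ is *consistent* if it reproduces all columns seen so far.

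### B. Notation and Key Definitions

Throughout, $L=1+\ln n$ and $N=n^2$. Positive constants $c,C$ depend only on $k$. A *pencil* is a real symmetric path $\mathbf A+s\mathbf B$, and $\operatorname{Log}$ is the principal logarithm.

**Definition 1** (Distance at height $t$). For decreasingly ordered $a,b\in\mathbb R^n$ and $t>0$, let
$$F_{a,b}(z)=\sum_j\big[\operatorname{Log}(z-a_j)-\operatorname{Log}(z-b_j)\big],\qquad \Delta_t(a,b)=\sup_{\operatorname{Im}z=t}|F_{a,b}(z)|.$$

**Definition 2** (Difference path). Let $\mathbf H_1\ominus\mathbf H_2=\mathbf H_1\otimes\mathbf I-\mathbf I\otimes\mathbf H_2$. Its $N$ eigenvalues are $\lambda_i(\mathbf H_1)-\lambda_j(\mathbf H_2)$. For a symmetric path $\mathbf K$ and $\operatorname{Im}z>0$, let
$$\Phi_{\mathbf K}(z,s)=\sum_j\operatorname{Log}\big(z-\lambda_j(\mathbf K(s))\big).$$
Vectors are treated as constant diagonal paths.

**Definition 3** (Crossing count). Fix a Lipschitz probability density $\chi$ on $\mathbb R$ supported in $[1,2]$. For a path $\mathbf K$ on $\mathbb R$ and $t,\tau>0$, let
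$$\Gamma_{\mathbf K}(t,\tau,s_0)=\frac1{2\pi}\operatorname{Re}\int_1^2\!\!\int_{\mathbb R}\frac{\Phi_{\mathbf K}\big(t(\mathrm i+bv),\,s_0+\tau v\big)}{(v+\mathrm i)^2}\,dv\,\chi(b)\,db.\tag{1}$$

For the scalar path $\beta(s-s_0)$, this quantity vanishes if $\beta\le t/\tau$ and tends to $1$ as $\beta\to\infty$. It therefore registers fast upward crossings of zero and ignores slow ones.

## III. Adaptive Spectral Column Sampling

This section treats $k\ge3$. For $k=2$, a convexity argument suffices (Appendix D). We replace each path by $\mathbf H(\sin^2\pi s)$, which is $1$-periodic, has derivatives bounded by $C$, and has the same columns.

The algorithm repeatedly halves a height $t$ while maintaining the invariant
$$\Delta_t\big(\lambda(\mathbf H_1(s)),\lambda(\mathbf H_2(s))\big)\le\frac1{20n}\quad\text{for all $s$ and all consistent }\mathbf H_1,\mathbf H_2.\tag{2}$$
By Lemma 1 in Appendix A, (2) implies that consistent spectra differ by at most $C_1t$, for a constant $C_1\ge1$. Each stage has three steps, which use a small constant $c_0$.

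**(i) Initial partition.** Let $h$ be the largest power of two with $h^k\le c_0t/(LN^{k-1})$. Divide $\mathbb R/\mathbb Z$ into arcs of length $h$, starting from an offset $\sigma$.

**(ii) Locating crossings.** Choose any consistent $\tilde{\mathbf H}$. Recursively bisect each arc $J$, with center $s_J$, for which
$$\Gamma_{\tilde{\mathbf H}\ominus\tilde{\mathbf H}}(t,16|J|,s_J)>1/20.$$
Use an offset $\sigma$ that yields the fewest arcs. This step requests no columns.

**(iii) Sampling.** On each final arc, request the columns at $2q$ Chebyshev nodes, where $q=\lceil\log_4(LN^2/c_0)\rceil$.

> **Algorithm 1** Adaptive spectral column sampling
>
> **Input:** accuracy $\epsilon\in(0,1]$, size $n$, smoothness $k\ge3$
>
> 1. Set $t=40N$.
> 2. While $C_1t>\epsilon$, perform steps (i)–(iii) and halve $t$.
>
> **Output:** the spectrum of any consistent path

## IV. Main theorems and analysis

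### A. Main results

**Theorem 1.** *For all $n,d\ge1$,*
$$c\,d^{-1-(k-1)/n}\le\mathcal E_{\rm fix}(n,d)\le CL\,d^{-1-(k-1)/n}.$$
*Equispaced columns attain the upper bound. If the columns are drawn in advance from any distribution, the worst-case expected error is at least $(c/n)\,d^{-1-(k-1)/n}$.*

**Theorem 2.** *For all $n,d\ge1$,*
$$cL^{-2k}\min\Big\{\frac1d,\frac{n^{2k-2}}{d^k}\Big\}\le\mathcal E_{\rm ad}(n,d)\le CL^{k+1}\min\Big\{\frac1d,\frac{n^{2k-2}}{d^k}\Big\}.$$
*The lower bound also holds for the worst-case expected error of randomized adaptive methods.*

The proofs are given in Appendices C and D.

### B. Discussion

**Interpreting the fixed rate.** The spectra $\pm|s|$ and $\pm\sqrt{s^2+\delta^2}$ differ by $\delta$ at $s=0$, but only by about $\delta^2/h$ at distance $h$. A discrepancy of size $h^k$ can be removed without leaving the class. Heuristically, a gap $\delta=h^{(k+1)/2}$ can therefore hide between samples of spacing $h$. When $n$ eigenvalues nearly meet, the tail can be as small as $\delta^n/h^{n-1}$, which gives the exponent in Theorem 1.

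**Interpreting the adaptive rate.** One expects $N\beta^{-1/(k-1)}$ crossings with relative speed above $\beta$. Slower crossings are resolved by $\beta/\epsilon$ equispaced columns. Balancing the two costs gives $N^{1-1/k}\epsilon^{-1/k}$. This is smaller, by a factor $n^{2/k}$, than the number of coefficients in a piecewise polynomial $\epsilon$-approximation of $\mathbf H$. Theorem 2 also shows that, up to logarithms, no method improves on linear interpolation until $d\approx n^2$.

**Comparison with fSCMA [1] and QPMA [3].** Both methods return a matrix whose rows lie in the row space of $\mathbf S$. That restriction limits their accuracy even if all columns are known.

**Proposition 1.** *Let $n\ge2$, and let $\mathcal S$ be an $l$-dimensional space of continuous functions on $[0,1]$. For some pencil in $\mathcal H$, the largest eigenvalue has uniform distance at least $cl^{-3/2}$ from $\mathcal S$. If $\mathcal S$ consists of the polynomials of degree below $l$, the bound is $c/l$.*

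**Scope.** The theorems count exact columns in the worst case. We do not bound the time needed to find a consistent path, and the powers of $L$ are not claimed to be sharp. If the entries of $\mathbf H(s)$ are observed, ordinary interpolation needs only $O(\epsilon^{-1/k})$ samples. For small $\epsilon$, the factor $n^{2-2/k}$ is thus the cost of observing eigenvalues alone.

## V. Proof Sketch and Key Lemmas

The adaptive upper bound rests on two properties of the crossing count. It is rarely large, and where it is small the log-determinant is nearly a polynomial.

**Proposition 2.** *Let $k\ge3$, and let $\mathbf K$ be a $1$-periodic $C^k$ symmetric $N\times N$ path with $\|\mathbf K^{(k)}\|_2\le C$. For a suitable constant $C_2$, put $\eta=C_2N(\tau^k/t)^{1/(k-1)}$.*

*(a) We have $\Gamma_{\mathbf K}(t,\tau,s_0)\ge-\eta$ and $\int_0^1\Gamma_{\mathbf K}(t,\tau,s_0)\,ds_0=0$.*

*(b) Suppose $\Gamma_{\mathbf K}$ and $\Gamma_{-\mathbf K}$ are both below $1/8-\eta$ at $(t,\tau,s_0)$. Then, for every $q\ge1$, the function $\Phi_{\mathbf K}(\mathrm it/2,\cdot)$ is within $CN(4^{-q}+\tau^k/t)$ of a polynomial of degree at most $q$ on $|s-s_0|\le\tau/32$.*

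**Remark.** The proof is in Appendix F. Formula (1) is a relative of the Jensen and Carleman formulas [13], and part (a) is in the spirit of Yomdin's quantitative Sard theorem [17]. Since (1) is linear in $\Phi$, all consistent paths have nearly the same count. One partition therefore serves all of them.

The lower bounds use pairs of paths whose spectra agree exactly outside a short interval. Their *separation* is $\sup_s\|\lambda(\mathbf H_0(s))-\lambda(\mathbf H_1(s))\|_\infty$.

**Proposition 3.** *Let $J\subset[0,1]$ be an interval of length $w$, and let $Z\subset J$ have at most $n-1$ points. There are two paths in $\mathcal H$, of norm at most $1/2$, whose spectra agree on $Z$ and outside the interior of $J$, and whose separation is at least $(c/n)\,w^{1+(k-1)/n}$.*

**Proposition 4.** *Let $r=\lceil C_3L\rceil$ for a suitable constant $C_3$, and let $b,B$ be positive integers with $2br\le n$. There are a path $\mathbf H_0\in\mathcal H$ and $Bb^2$ disjoint intervals with the following property. For each interval, some path in $\mathcal H$ has the spectrum of $\mathbf H_0$ outside it and separation at least $c/(B^kb^2L^2)$ from $\mathbf H_0$.*

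**Remark.** The proofs are in Appendices H and I. Each constructs real-rooted polynomials, realizes them as pencils by the Helton–Vinnikov theorem, and removes the small spectral tails. The use of Chebyshev roots in Proposition 3 parallels moment-matching lower bounds such as [12].

## VI. Conclusions

The column complexity of a matrix of eigenvalues has been determined up to powers of $\log n$. Accuracy $\epsilon$ takes about $\epsilon^{-n/(n+k-1)}$ fixed columns, or $\min\{1/\epsilon,\,n^{2-2/k}\epsilon^{-1/k}\}$ adaptive ones. A fixed row space cannot attain the adaptive order of convergence with $l\le d$. Efficient implementation and the case of several reaction coordinates are left open.

## Appendix A: Technical preliminaries

The standard facts (P1)–(P6) are listed in Appendix B. Let $\xi(x)=\#\{j:a_j<x\}-\#\{j:b_j<x\}$ be the classical spectral shift function. Then $F_{a,b}(z)=\int\xi(x)(z-x)^{-1}dx$, so
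$$\Delta_t(a,b)\le n\|a-b\|_\infty/t.\tag{3}$$
Negating both vectors leaves $\Delta_t$ unchanged. Changing one argument at a time therefore gives, for $\operatorname{Im}z=t$,
$$|\Phi_{a\ominus b}(z)-\Phi_{a'\ominus b'}(z)|\le n\Delta_t(a,a')+n\Delta_t(b,b').\tag{4}$$

**Lemma 1.** *If $\Delta_t(a,b)\le\gamma\le1$, then $\|a-b\|_\infty\le CLt/\ln(\pi/(2\gamma))$.*

*Proof.* Let $g=\|a-b\|_\infty>0$. After a translation and possibly an exchange of $a$ and $b$, we have $\xi\ge1$ on $(-g/2,g/2)$. Also $|\xi|\le n$ everywhere.

Set $\phi(z)=(\sin(\alpha z)/(\alpha z))^{2p}$ with $\alpha=2e/g$. Then
$$\int\phi\ge\frac{c}{\alpha\sqrt p},\qquad\int_{|x|>g/2}\phi\le\frac{2e^{1-2p}}{\alpha}.$$
For $p=\lceil CL\rceil$, it follows that $\int\xi\phi\ge\frac12\int\phi$.

On the other hand, Cauchy's formula on the lines $\operatorname{Im}z=\pm t$, followed by (P3), gives
$$\Big|\int\xi\phi\Big|\le\frac\gamma\pi\int|\phi(x+\mathrm it)|\,dx\le\frac\gamma\pi e^{2p\alpha t}\int\phi.$$
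Hence $2p\alpha t\ge\ln(\pi/(2\gamma))$. ⊠

The next lemma uses the positivity of logarithmic energy.

**Lemma 2.** *Let $W=(\Phi_{a\ominus b}+\Phi_{b\ominus a}-\Phi_{a\ominus a}-\Phi_{b\ominus b})(\mathrm it)$. Then $W\ge0$. If $\|a-b\|_\infty\le At$ with $A\ge1$, then*
$$\Delta_t(a,b)\le\frac1{40n}+\sqrt{W\big(1+\ln(40An^2)\big)}.$$

*Proof.* Let $\mu(\omega)=\sum_j(e^{-\mathrm i\omega a_j}-e^{-\mathrm i\omega b_j})$. In the upper half-plane, $\operatorname{Log}z-\operatorname{Log}z'=\int_0^\infty(e^{\mathrm i\omega z'}-e^{\mathrm i\omega z})\,d\omega/\omega$. Thus
$$W=\int_0^\infty|\mu|^2e^{-t\omega}\frac{d\omega}\omega,\qquad\Delta_t(a,b)\le\int_0^\infty|\mu|e^{-t\omega}\frac{d\omega}\omega.$$
Split the last integral at $\omega_0=1/(40An^2t)$. Use $|\mu|\le nAt\omega$ below $\omega_0$ and the Cauchy–Schwarz inequality above it. ⊠

## Appendix B: Prior results

**(P1)** [16] For symmetric matrices, $\|\lambda(\mathbf X)-\lambda(\mathbf Y)\|_\infty\le\|\mathbf X-\mathbf Y\|_2$. Also, $\sum_{i\le j}\lambda_i(\mathbf X)$ is the maximum of $\operatorname{tr}(\mathbf U^{\mathsf T}\mathbf X\mathbf U)$ over matrices $\mathbf U$ with $j$ orthonormal columns.

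**(P2)** (Helton–Vinnikov [10], [11]) Let $p(z,s)$ be a real polynomial of total degree $n$, monic of degree $n$ in $z$, with only real roots $z$ for each real $s$. Then $p=\det(z\mathbf I-\mathbf P(s))$ for an $n\times n$ pencil $\mathbf P$.

**(P3)** (Plancherel–Pólya [13]) If $\phi$ is entire of exponential type $\Omega$ and integrable on $\mathbb R$, then $\int|\phi(x+\mathrm it)|\,dx\le e^{\Omega|t|}\int|\phi(x)|\,dx$.

**(P4)** [14], [15] The following hold for polynomials on an interval.

- A monic polynomial of degree $\nu$ reaches modulus at least $(a/4)^\nu$ on any interval of length $a$.
- Interpolation at $D+1$ equispaced nodes has Lebesgue constant at most $2^D$.
- A polynomial of degree at most $q$ is bounded by $\sqrt2$ times its maximum modulus at $2q$ Chebyshev nodes.
- The distance from $|s-1/2|$ to the polynomials of degree below $l$ on $[0,1]$ is at least $c/l$.

**(P5)** (Landau–Kolmogorov [14]) On a half-line, $\|u^{(j)}\|_\infty\le C\|u\|_\infty^{1-j/(2k)}\|u^{(2k)}\|_\infty^{j/(2k)}$ for $0\le j\le2k$.

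**(P6)** (Harnack) A nonnegative harmonic function $A$ on the upper half-plane satisfies $A(z)\le e^{\operatorname{dist}(z,z')}A(z')$, with distance measured in the metric $|dz|/\operatorname{Im}z$.

## Appendix C: Proof of Theorem 1

*Upper bound.* Assume $d\ge2$ and use equispaced nodes that include both endpoints. Put $D=n(k-1)$, $w=D/(d-1)$ and $\theta=w^{(k-1)/n}$, and note that $D^{(k-1)/n}\le C$.

If $\theta>2^{-k-4}$, then $d^{(k-1)/n}\le C$. Linear interpolation has error $C/d$ by (P1), which suffices. Now suppose $\theta\le2^{-k-4}$, so that $w<1$. We show that any two consistent paths $\mathbf H_1,\mathbf H_2$ have close spectra.

Fix $s$ and an interval of length $w$ containing $s$ and $D+1$ nodes. Let $\mathbf P_1,\mathbf P_2$ be the Taylor polynomials of degree $k-1$ at $s$. Their errors on this interval are at most $w^k$. Put $p_i(z,\cdot)=\det(z\mathbf I-\mathbf P_i(\cdot))$ and $a=\lambda(\mathbf H_1(s))$.

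At each node, the spectra of $\mathbf P_1$ and $\mathbf P_2$ are within $2w^k$ of each other and within $2w$ of $a$. Telescoping the products gives, at each node,
$$|p_1-p_2|\le nw^{k-1}\prod_j(|z-a_j|+2w).$$
The degree of $p_1-p_2$ in its second variable is at most $D$. By (P4), the same bound holds at $s$ with an extra factor $2^D$.

Take $\operatorname{Im}z=t:=2^{k+4}\theta w\le w$. Since $p_1(z,s)=\prod_j(z-a_j)$ and $w^{k-1}=\theta^n$,
$$\Big|\frac{p_2(z,s)}{p_1(z,s)}-1\Big|\le2^Dn\theta^n\Big(\frac{4w}t\Big)^n=n8^{-n}.$$
The corresponding function $F$ is continuous on this line and vanishes at infinity, so it is the principal logarithm of the ratio. Hence $\Delta_t\le2n8^{-n}\le e^{-n}$. By Lemma 1, the spectra at $s$ differ by at most $CLt/n\le CLd^{-1-(k-1)/n}$.

*Lower bound.* Let $n'=\min\{n,d\}$, and partition $[0,1]$ into $\lfloor d/n'\rfloor+1$ equal intervals. Their length is at least $n'/(2d)$, and one of them contains at most $n'-1$ nodes.

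Apply Proposition 3 in dimension $n'$, and append an identity block of size $n-n'$. The two paths give identical data and have separation at least
$$(c/d)(n'/d)^{(k-1)/n'}\ge cd^{-1-(k-1)/n}.$$
Any output errs by at least half of this on one of them.

For random nodes, use $2d$ equal intervals. One of them is missed with probability at least $1/2$. Apply Proposition 3 to it with $Z=\emptyset$. The expected errors on the two paths sum to at least half their separation. ⊠

## Appendix D: Proof of Theorem 2

Linear interpolation gives $\mathcal E_{\rm ad}\le C/d$, so for the upper bound only the second term of the minimum remains.

*Upper bound for $k\ge3$.* By (3), the invariant (2) holds at $t=40N$. Assume it holds at height $t$, and put $\tilde{\mathbf K}=\tilde{\mathbf H}\ominus\tilde{\mathbf H}$. Let $\eta_j$ be the value of $\eta$ in Proposition 2 for $\tau=16h2^{-j}$. For small $c_0$ we have $h\le1$ and
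$$\eta_j=2^{-jk/(k-1)}\eta_0,\qquad\eta_0\le Cc_0^{1/(k-1)}\le1/100.$$

We first count the arcs. By Proposition 2(a) and Markov's inequality, the centers at which the level-$j$ count exceeds $1/20$ form a set of measure at most $20\eta_j$. Averaged over the offset $\sigma$, the number of bisections is at most
$$\sum_{j\ge0}(2^j/h)\,20\eta_j\le C/h.$$
The best offset therefore gives at most $C/h$ arcs, and the stage requests at most $CL/h$ columns.

We next restore the invariant. Let $\mathbf H_1,\mathbf H_2$ be consistent with the enlarged data, and let $\mathbf K$ be any of the four paths $\mathbf H_i\ominus\mathbf H_j$. The invariant from the start of the stage applies to $\mathbf H_1$, $\mathbf H_2$ and $\tilde{\mathbf H}$. By (4),
$$|\Phi_{\mathbf K}-\Phi_{\tilde{\mathbf K}}|\le1/10\quad\text{on }\operatorname{Im}z=t.$$
Since $\int|v+\mathrm i|^{-2}dv=\pi$, this gives $|\Gamma_{\mathbf K}-\Gamma_{\tilde{\mathbf K}}|\le1/20$. Thus $\Gamma_{\mathbf K}\le1/10$ on every final arc. The same holds for $-\mathbf K$, which has the spectrum of $\mathbf H_j\ominus\mathbf H_i$.

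Proposition 2(b) now applies. On each final arc, $\Phi_{\mathbf K}(\mathrm it/2,\cdot)$ is within
$$CN(4^{-q}+h^k/t)\le Cc_0/(LN)$$
of a polynomial of degree at most $q$. The last inequality uses $k\ge3$.

The four functions $\Phi_{\mathbf K}(\mathrm it/2,\cdot)$ coincide at the sampled nodes. By (P4), their pairwise differences are at most $Cc_0/(LN)$ everywhere. Apply Lemma 2 at height $t/2$ with $A=2C_1$:
$$\Delta_{t/2}\le\frac1{40n}+\frac{C\sqrt{c_0}}n\le\frac1{20n}$$
for small $c_0$. This is (2) at height $t/2$.

The stage costs grow geometrically. Algorithm 1 therefore attains error $\epsilon$ with at most
$$CL^{1+1/k}\,n^{2-2/k}\,\epsilon^{-1/k}$$
columns. Solving for $\epsilon$ proves the bound. If the solution exceeds $1$, the zero output suffices.

*Upper bound for $k=2$.* We use bisection for convex functions, as in [9]. By (P1), each function $g_j(s)=\sum_{i\le j}\lambda_i(\mathbf H(s))+js^2/2$ is convex. The slope of $g=\sum_jg_j$ increases by at most $3n^2$ on $[0,1]$.

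Bisect an interval whenever the chord of $g$ exceeds $g$ at the midpoint by more than $\epsilon$. This excess is at most a quarter of the length times the increase in slope. Level $\nu$ thus has at most $\min\{2^\nu,n^22^{-\nu}/\epsilon\}$ bisections, and the total is at most $Cn/\sqrt\epsilon$.

On a final interval, the chord gap of $g$ is concave, hence at most $2\epsilon$. It is the sum of the nonnegative chord gaps of the $g_j$. So $\lambda_j=g_j-g_{j-1}-s^2/2$ is recovered within $2\epsilon$, which gives $\mathcal E_{\rm ad}\le Cn^2/d^2$.

*Lower bound.* Suppose $n\ge2r$. In Proposition 4, take $b=\min\{\lfloor n/(2r)\rfloor,\lfloor\sqrt d\rfloor\}$ and $B=\lceil2d/b^2\rceil\le3d/b^2$. There are at least $2d$ intervals, so on input $\mathbf H_0$ some fixed interval is missed with probability at least $1/2$. On that event, the method behaves identically on the corresponding alternative. One of the two expected errors is therefore at least
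$$\frac{c\,b^{2k-2}}{L^2d^k}\ge cL^{-2k}\min\Big\{\frac1d,\frac{n^{2k-2}}{d^k}\Big\}.$$
If $n<2r$, then $n\le C$. The same argument applies to $\mathbf H_0=\mathbf 0$ and $2d$ disjoint scalar bumps of height $cd^{-k}$. ⊠

## Appendix E: Proof of Proposition 1

For $a\in[0,1]$, the pencil $\operatorname{diag}(s-a,a-s,0,\dots,0)$ has largest eigenvalue $|s-a|$. The polynomial case follows from (P4).

Suppose each $|s-a|$ is within $\epsilon$ of $\mathcal S$, and let $h=1/(4l)$. For $a=h,3h,\dots,1-h$, consider
$$|s-a+h|-2|s-a|+|s-a-h|.$$
These $2l$ functions are orthogonal in $L^2$, have squared norm $8h^3/3$, and lie within $4\epsilon$ of $\mathcal S$. By Bessel's inequality, one of them has squared $L^2$ distance at least $4h^3/3$ from $\mathcal S$. Hence $\epsilon\ge cl^{-3/2}$. ⊠

## Appendix F: Proof of Proposition 2

*Zero mean.* Average (1) over $s_0\in[0,1]$. By periodicity, the numerator becomes $\int_0^1\Phi_{\mathbf K}(t(\mathrm i+bv),s)\,ds$. This is holomorphic for $\operatorname{Im}v\ge0$ and grows logarithmically. Closing the contour upward gives zero.

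*Comparison with a polynomial.* Let $\mathbf P$ be the Taylor polynomial of $\mathbf K$ of degree $k-1$ at $s_0$. For real $a$ and $v$,
$$\Big|\int\frac{\chi(b)\,db}{t(\mathrm i+bv)-a}\Big|\le\frac C{t(1+|v|)+|a|}.$$
This is immediate if $|v|\le1$ or $|a|\ge4t|v|$. In the remaining case, it follows from the boundedness of the Cauchy transform of a compactly supported Lipschitz function.

Integrating in $a$ shows that moving one eigenvalue by $x$ changes its $b$-averaged logarithm by at most $C\ln\big(1+x/(t(1+|v|))\big)$. By (P1), the eigenvalues of $\mathbf K$ and $\mathbf P$ at $s_0+\tau v$ differ by at most $C|\tau v|^k$. Therefore
$$|\Gamma_{\mathbf K}-\Gamma_{\mathbf P}|\le CN\int_0^\infty\ln\Big(1+\frac{C\tau^kv^{k-1}}t\Big)\frac{dv}{v^2}\le\eta.\tag{5}$$
The integral converges at zero because $k\ge3$, and scaling gives the last inequality.

*Positivity.* For $\operatorname{Im}z>0$ and $b\in[1,2]$, define
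$$A_b(z)=\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}\frac{\Phi_{\mathbf P}(t(z+bv),s_0+\tau v)}{(v+\mathrm i)^2}\,dv.$$
This function is harmonic in $z$, and $\Gamma_{\mathbf P}=\int A_b(\mathrm i)\chi(b)\,db$.

The numerator is a continuous logarithm of the polynomial $g(v)=\det(t(z+bv)\mathbf I-\mathbf P(s_0+\tau v))$, which has no real zeros. It thus equals a constant plus $\sum_\zeta\operatorname{Log}(v-\zeta)$, summed over the zeros of $g$. The constant integrates to zero. Integration by parts gives
$$\int\frac{\operatorname{Log}(v-\zeta)}{(v+\mathrm i)^2}\,dv=\int\frac{dv}{(v-\zeta)(v+\mathrm i)},$$
which is $2\pi\mathrm i/(\zeta+\mathrm i)$ if $\operatorname{Im}\zeta>0$ and zero otherwise. Hence
$$A_b(z)=\sum_{g(\zeta)=0,\ \operatorname{Im}\zeta>0}\frac{1+\operatorname{Im}\zeta}{|\zeta+\mathrm i|^2}\ge0.\tag{6}$$
Together with (5), this proves (a). Note that each term of (6) with $|\zeta|\le1$ is at least $1/2$.

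*A zero-free disc.* Under the hypothesis of (b), inequality (5) gives $\Gamma_{\pm\mathbf P}<1/8$. Suppose that $\det(\frac{\mathrm it}2\mathbf I-\mathbf P(s_0+\tau\zeta))=0$ with $|\zeta|\le1/8$. Then $\zeta$ is not real.

If $\operatorname{Im}\zeta>0$, then (6) gives $A_b(\mathrm i/2-b\zeta)\ge1/2$ for every $b\in[1,2]$. The point $\mathrm i/2-b\zeta$ is within hyperbolic distance $\ln4$ of $\mathrm i$. By (P6), $A_b(\mathrm i)\ge1/8$ for every $b$, a contradiction. If $\operatorname{Im}\zeta<0$, then $\bar\zeta$ is a zero of the same kind for $-\mathbf P$, again a contradiction.

Thus the at most $kN$ zeros $s'$ of $\det(\frac{\mathrm it}2\mathbf I-\mathbf P(s))$ satisfy $|s'-s_0|>\tau/8$. For real $s$ with $|s-s_0|\le\tau/32$,
$$\Phi_{\mathbf P}(\mathrm it/2,s)=\Phi_{\mathbf P}(\mathrm it/2,s_0)+\sum_{s'}\operatorname{Log}\Big(1-\frac{s-s_0}{s'-s_0}\Big).$$
Truncating each series at degree $q$ costs at most $kN4^{-q}$ in total. Replacing $\mathbf P$ by $\mathbf K$ costs at most $CN\tau^k/t$, by (P1) and (3). ⊠

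## Appendix G: Lemma 3 and proof of Lemma 3

**Lemma 3.** *Let $\mathbf P_0,\mathbf P_1$ be pencils of the same size, at most $n$, with $\|\mathbf P_i'\|_2\le1$, and let $0<g\le w\le1$.*

*(a) Wherever the eigenvalues of $\mathbf P_1$ are $g$-separated, they and their spectral projectors $\boldsymbol\Pi_i$ have $j$-th derivatives bounded by $Cg^{-j}$ for $1\le j\le2k$.*

*(b) Suppose this separation holds on $X=\{s\in\mathbb R:|s-s_*|\ge w/8\}$. Suppose also that $u=\lambda(\mathbf P_0)-\lambda(\mathbf P_1)$ is smooth on $X$, with $\|u^{(j)}\|_\infty\le\gamma g^{-j}$ there for $0\le j\le k$. Then there is a symmetric path $\hat{\mathbf P}$ such that:*

- *$\hat{\mathbf P}=\mathbf P_1$ off $X$;*
- *$\lambda(\hat{\mathbf P}(s))=\lambda(\mathbf P_0(s))$ whenever $|s-s_*|\ge w/4$ or $u(s)=0$;*
- *$\|(\hat{\mathbf P}-\mathbf P_1)^{(j)}\|_2\le Cn\gamma g^{-k}$ for $0\le j\le k$.*

*Proof.* (a) Consider the circle of radius $g/2$ around an eigenvalue of $\mathbf P_1(s_0)$. For complex $|s-s_0|\le g/4$, the resolvent of $\mathbf P_1(s)$ on this circle has norm at most $4/g$. The enclosed eigenvalue and its projector are therefore holomorphic in $s$, and the projector has norm at most $2$. Apply Cauchy's estimates.

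(b) Take a smooth $\psi$ that vanishes for $|s-s_*|\le w/8$, equals $1$ for $|s-s_*|\ge w/4$, and satisfies $|\psi^{(j)}|\le Cw^{-j}$. Set $\hat{\mathbf P}=\mathbf P_1+\psi\sum_iu_i\boldsymbol\Pi_i$ and apply Leibniz's rule. ⊠

## Appendix H: Proof of Proposition 3

*Construction.* Let $\omega(s)=\prod_{x\in Z}(s-x)$, of degree $\nu\le n-1$. By (P4), $|\omega(s_*)|\ge(w/8)^\nu$ at some point $s_*$ in the middle half of $J$. Translate so that $s_*=0$. For a small constant $c_1$, put
$$\theta=c_1w^{(k-1)/n},\qquad\delta=\theta w,\qquad\varrho(s)=\sqrt{s^2+\delta^2}.$$
Let $f=\omega/(2\mu\varrho^n)$, where $\mu=\max_{\mathbb R}|\omega|/\varrho^n\ge(w/8)^\nu\delta^{-n}$. Thus $\max_{\mathbb R}|f|=1/2$.

With $T_n$ the Chebyshev polynomial, define
$$p_0=2^{1-n}\varrho^nT_n(z/\varrho),\qquad p_1=2^{1-n}\varrho^n\big(T_n(z/\varrho)-f\big).$$
Both are polynomials of total degree $n$, monic in $z$. Their roots are $\varrho x_j(0)$ and $\varrho x_j(f)$ respectively, where
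$$x_j(f)=\cos\frac{(j-\frac12)\pi+(-1)^j\arcsin f}n,\qquad1\le j\le n.$$
These roots are real and $c\varrho/n^2$-separated. By (P2), they are the spectra of pencils $\mathbf P_0,\mathbf P_1$. Since $\|\mathbf P_i(s)\|_2\le\varrho(s)$ for all real $s$, we have $\|\mathbf P_i'\|_2\le1$. The two spectra agree on $Z$.

*Tails.* For complex $s$ within $w/16$ of the set $X$ of Lemma 3, we have $|s|\ge w/16$. There $\varrho$ continues holomorphically with $|s|/2\le|\varrho|\le2|s|$, and $|\omega(s)|\le(17|s|)^\nu$. Consequently,
$$|f(s)|\le136^\nu(2\theta)^n\Big(\frac w{|s|}\Big)^{n-\nu}\le\frac{(272\theta)^nw}{136|s|}<\frac12.$$
So $u_j=\varrho(x_j(0)-x_j(f))$ is holomorphic there and bounded by $Cw(272\theta)^n$.

By Cauchy's estimates, Lemma 3(b) applies with $g=cw/n^2$ and $\gamma=Cw(272\theta)^n$. The correction has $C^k$ norm at most $Cn^{2k+1}(272c_1)^n$. For small $c_1$, this is at most $1$ for all $n$. Hence $\mathbf P_0/6$ and $\hat{\mathbf P}/6$ belong to $\mathcal H$, have norm at most $1/2$, and have equal spectra where required.

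*Separation.* The value $|f|=1/2$ is attained off $X$, where $\hat{\mathbf P}=\mathbf P_1$. At that point, $|x_j(f)-x_j(0)|\ge c/n$ for $j=\lceil n/2\rceil$. The separation is therefore at least $c\delta/n$. ⊠

## Appendix I: Proof of Proposition 4

*Construction.* Put $w=b^{-2}$, $\rho=w/(32r)$ and $\delta=\rho/(1000L)$. For $0\le i,j<b$ and $0\le a<r$, consider the lines
$$\alpha_{i,a}(s)=s-2iw+a\rho,\qquad\beta_{j,a}(s)=-s+2jbw+a\rho.$$
Each family is $\rho$-separated. Bundles $i$ and $j$ cross at time $(jb+i)w\in[0,1)$, and these $b^2$ times are $w$-separated.

For coefficients $\kappa_{\alpha\beta}\in[\delta^2/2,3\delta^2/2]$, define
$$R(z,s)=1-\sum_{\alpha,\beta}\frac{\kappa_{\alpha\beta}}{(z-\alpha)(z-\beta)},\qquad p=R\prod_\alpha(z-\alpha)\prod_\beta(z-\beta).$$
The polynomial $p$ has total degree $2br$ and is monic in $z$.

*Real roots.* Fix a real $s$, and call the values $\alpha(s),\beta(s)$ poles. In either family, the sum of $|z-\text{pole}|^{-1}$ over poles at distance at least $\rho/16$ from $z$ is at most
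$$S:=20L/\rho=1/(50\delta).$$
Thus $|R-1|\le0.001$ whenever $z$ is at least $\rho/16$ from all poles.

Draw closed discs of radius $\rho/8$ around the poles. Each component of their union contains either one pole or one pole from each family. By Rouché's theorem, it contains equally many roots of $p$. A single root is real by symmetry.

In a component with two poles $\alpha,\beta$,
$$(z-\alpha)(z-\beta)R=(z-\alpha)(z-\beta)(1-\Theta_0)-\kappa_{\alpha\beta}-(z-\beta)\Theta_1-(z-\alpha)\Theta_2.\tag{7}$$
Here the $\Theta_i$ collect the remaining terms, with $|\Theta_0|\le0.001$ and $|\Theta_1|,|\Theta_2|\le0.03\delta$.

Let $y=|\alpha-\beta|/2$. For real $z$ within $\delta/4$ of $(\alpha+\beta)/2$, the right side of (7) is at most
$$1.001\delta^2/16-0.999y^2-\delta^2/2+0.06\delta(y+\delta/4)<0.$$
It is positive at both real endpoints of the component. So both roots are real and at least $\delta/2$ apart. Roots in different components are at least $\rho/8$ apart, because every root is within $\rho/16$ of a pole.

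By (P2), $p$ is the characteristic polynomial of a pencil. Its eigenvalues are $g$-separated, with $g=\delta/2$, and bounded by $|s|+3$. Its slope therefore has norm at most $1$.

*The alternatives.* Let $R_0$ and $\mathbf P_0$ correspond to $\kappa_{\alpha\beta}\equiv\delta^2$. Define
$$Y(z)=\frac{\rho^{r-1}\min_aa!\,(r-1-a)!}{\prod_{a=0}^{r-1}(z-a\rho)}=\sum_a\frac{y_a}{z-a\rho}.$$
Then $\max_a|y_a|=1$, and $|Y(z)|\le(32/w)2^{-r}$ for $|z|\ge w/8$.

Fix bundles $i,j$ with crossing time $s_*$, and set
$$R_1=R_0-\tfrac12\delta^2\,Y(z-\alpha_{i,0})\,Y(z-\beta_{j,0}).$$
Its coefficients are admissible. Let $\mathbf P_1$ be its pencil.

At $s=s_*$, take the coinciding poles $\alpha_{i,a}=\beta_{j,a}$ with $|y_a|=1$. Write the larger root in their component as $\alpha_{i,a}+\delta x$, where $x>0$. By (7),
$$x^2(1-\Theta_0)-x\Theta=\kappa_{\alpha\beta}/\delta^2,\qquad|\Theta|\le0.06.$$
For $R_0$ the right side is $1$, so $x\le1.05$. For $R_1$ it is $3/2$, so $x\ge1.15$. Each component has the same number of roots in both cases, so the sorted spectra differ by at least $\delta/10$.

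*Tails.* Let $|s-s_*|\ge w/8$. The two arguments of $Y$ differ by at least $w/4$, so one of them has modulus at least $w/8$. On the boundary of each component, it follows that
$$|R_1-R_0|\le16\delta^2S2^{-r}/w,\qquad\text{hence}\qquad|R_1/R_0-1|\le2^{-r}.$$

Integrate $\operatorname{Log}(R_1/R_0)$ and $(z-z_c)\operatorname{Log}(R_1/R_0)$ around this boundary, where $z_c$ is the center of the component. By the argument principle, the first two power sums of the roots about $z_c$ change by at most $C2^{-r}$. There are at most two roots, so $u=\lambda(\mathbf P_0)-\lambda(\mathbf P_1)$ satisfies $\|u\|_\infty\le C2^{-r/2}$.

Lemma 3(a), applied to both pencils, and (P5) now give $\|u^{(\nu)}\|_\infty\le C2^{-r/4}g^{-\nu}$ for $\nu\le k$. Moreover, $1/g=64000Lrb^2\le Cn^3$. The correction in Lemma 3(b) thus has $C^k$ norm at most $Cn^{3k+1}2^{-r/4}$, which is at most $1$ for large $C_3$. The resulting path $\hat{\mathbf P}$ has the spectrum of $\mathbf P_0$ for $|s-s_*|\ge w/4$ and equals $\mathbf P_1$ at $s_*$.

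*Rescaling.* Let $\psi$ be smooth, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Set
$$\mathbf H_0(s)=cB^{-k}\sum_{\nu=0}^{B-1}(\psi\mathbf P_0)(3Bs-3\nu-1).$$
An alternative is obtained by replacing $\mathbf P_0$ in one summand by one of the $b^2$ paths $\hat{\mathbf P}$. For small $c$, all these paths have $C^k$ norm at most $1/2$. Append an identity block to reach size $n$.

Each alternative changes the spectrum only in its own interval, and these $Bb^2$ intervals are disjoint. The separation is at least $cB^{-k}\delta\ge c/(B^kb^2L^2)$. ⊠
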